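# A Note on the Adaptivity Gap of Budgeted Information Maximization in Log-Concave Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The information that a set of sensors carries about a hidden vector is submodular, so the best set within a budget can be approximated greedily. This guarantee requires evaluating entropies, and it does not compare the result with *sequential* plans, which choose each sensor after seeing the earlier readings. We remove both limitations when the hidden vector has a log-concave density and the sensors are linear with independent Gaussian noise. We prove that the information gained by any sequential plan is within a factor $3+2\sqrt2$ of the expected Gaussian log-determinant of the set it selects. Hence the best plan gains less than 34 times as much as the best fixed set, in every dimension and for all costs. A polynomial-time algorithm that sees only samples from the prior achieves, with high probability, $1/55$ of the sequential optimum. Its ratio tends to $1-1/e$ as the optimal information per sensor grows. With other constants, the gap bound and the constant-factor approximation extend to Laplace and logistic noise, and to binary logistic sensors whose logits have bounded second moments. Without log-concavity, the gap can be linear in the number of sensors.

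## 1 Introduction

A set function $F$ is *submodular* if the gain $F(\mathcal A\cup\{j\})-F(\mathcal A)$ can only shrink as $\mathcal A$ grows. The example behind this note is information. Let $\Theta\in\mathbb R^d$ be a hidden random vector, and let sensor $j$ report $Y_j=\langle a_j,\Theta\rangle+Z_j$, where the $Z_j$ are independent standard Gaussians. Writing $h$ for differential entropy, the function

$$F(\mathcal A)=I(\Theta;Y_{\mathcal A})=h(Y_{\mathcal A})-\tfrac{|\mathcal A|}{2}\log 2\pi e$$

is nondecreasing and submodular.

The greedy algorithm maximizes such functions within a factor $1-1/e$ under a cardinality constraint [20]. Partial enumeration gives the same factor under a budget. This was shown by Khuller, Moss and Naor [12] for coverage, and by Sviridenko [21] and Krause and Guestrin [15] in general. Because entropies in graphical models can seldom be computed exactly, [15] also allows absolute errors in the marginal gains.

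These results compare one fixed set with another. An experimenter, however, can use the readings already obtained, for instance by choosing

$$j_t:=\operatorname*{argmax}_j\ h(Y_j\mid Y_{j_1}=y_1,\dots,Y_{j_{t-1}}=y_{t-1}). \tag{1.1}$$

The natural benchmark is then the best sequential plan. The ratio of its value to that of the best fixed set is the *adaptivity gap*.

For Gaussian $\Theta$ the gap is 1, because posterior covariances do not depend on the values read. Beyond this case, the known guarantees have narrower scope or lose unbounded factors. Krause and Guestrin bound the advantage of sequential plans for Gaussian processes with unknown parameters, in terms of the uncertainty in those parameters [16]. They also compute optimal plans on chains and prove hardness on polytrees [17]. Constant factors are known for independent items [1] and for adaptive submodular objectives [10], but information gain under a dependent prior is generally neither. Chen et al. [5] analyze sequential greedy selection over finitely many hypotheses, with a loss that depends on their number and on the noise. Hamidi and Bayati [11] bound the posterior variances met by $T$ bounded adaptive measurements by a multiple of $\log\det(I+T\Sigma)$, where $\Sigma$ is the prior covariance. Their bound needs no log-concavity, but it is one-sided and does not depend on which sensors are available.

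In this note we bound the gap by a universal constant for *every log-concave prior*. This class contains all Markov random fields with convex potentials, on arbitrary graphs, including Laplace and total-variation priors and priors restricted to convex sets. To our knowledge no dimension-free bound was known for it. In these models the readings do matter. If $\Theta$ is uniform on the tetrahedron $\{|x_2|\le x_1,\ |x_3|\le 1-x_1\}$, the value of $\Theta_1$ decides whether $\Theta_2$ or $\Theta_3$ is the more uncertain coordinate.

We view a plan as a controlled version of Eldan's stochastic localization [9, 8]. In that literature it is standard to track spectral functions of the posterior covariance using third moments. Our contribution is to compare this covariance with that of a Gaussian model *driven by the same plan*. A single potential then shows that a plan can inflate or deflate posterior variances only by gaining information, and that reading an inflated direction uses up the inflation.

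The dimension-free constant depends on a variance inequality, Lemma 3, which is not ours. We recall its statement and proof from 2026 preprints of Chen and Klartag [6] and Letwin [18]. We give the proof in full, so that nothing below depends on those preprints.

## 2 Budgeted maximization with sequential observations

Unless stated otherwise, $\Theta$ has density $e^{-U}$ with $U:\mathbb R^d\to(-\infty,\infty]$ convex, and $\Sigma$ is its covariance. There are $n$ sensors, with vectors $a_j\ne0$ and costs $0<c(j)\le B$, and $c(\mathcal A)=\sum_{j\in\mathcal A}c(j)$. Other noise levels are absorbed into $a_j$. Repeated measurements are represented by copies of a sensor. Logarithms are natural.

A *plan* $\pi$ is a possibly randomized rule that, given the history, either names an unused sensor or stops. Let $\mathcal A_\pi$ be the random set it selects, and let $T_\pi$ be its transcript, including its random bits. Put $F(\pi)=I(\Theta;T_\pi)$. A fixed set is a special case of a plan. The sequential optimum is

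$$OPT=\sup\{F(\pi): c(\mathcal A_\pi)\le B\text{ almost surely}\}. \tag{2.1}$$

Every posterior is the prior times a product of log-concave likelihoods, so it is log-concave. Let $f_t$ be the mutual information between $\Theta$ and the $t$-th reading, computed under the posterior at that time. Let $v_t$ be the posterior variance of the signal $\langle a_{j_t},\Theta\rangle$. The chain rule and the maximum entropy property of Gaussians give

$$F(\pi)=\mathbb E\sum_t f_t,\qquad f_t\le\tfrac12\log(1+v_t). \tag{2.2}$$

Since $\mathbb E v_t\le\sum_j a_j^\top\Sigma a_j$, these quantities are finite.

For $\lambda>0$ define

$$G_\lambda(\mathcal A)=\tfrac12\log\det\Big(I+\lambda\Sigma\sum_{j\in\mathcal A}a_ja_j^\top\Big),\qquad G=G_1,\qquad G^*=\max_{c(\mathcal A)\le B}G(\mathcal A).$$

Thus $G$ is what $F$ would be if the prior were Gaussian with the same covariance. Its marginal gains are

$$G_\lambda(\mathcal A\cup\{j\})-G_\lambda(\mathcal A)=\tfrac12\log(1+\lambda a_j^\top\Gamma_{\mathcal A}a_j),\qquad \Gamma_{\mathcal A}=\Big(\Sigma^{-1}+\lambda\sum_{i\in\mathcal A}a_ia_i^\top\Big)^{-1}, \tag{2.3}$$

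so $G_\lambda$ is nondecreasing and submodular.

Some assumption on the prior is necessary. Let $J$ be uniform on $\{1,\dots,m\}$ and let $W$ be an independent standard Gaussian. Put $\Theta_0=RJ$ and $\Theta_j=RW\,\mathbf 1[J=j]$, with one unit-cost sensor per coordinate and $B=2$. A plan can decode $J$ from $Y_0$ and then read $Y_J$, gaining at least $(1-o(1))\log R$ as $R\to\infty$. A fixed pair gains at most $\log m+\frac1m\log(1+R^2)$. The adaptivity gap is therefore at least $m/2-o(1)$.

## 3 A constant factor approximation

Algorithm 1 applies the partial enumeration method of [12, 21, 15] to an estimate of $G$. It performs no inference.

> **Input:** vectors $a_j$, costs $c(j)$, budget $B$, $\delta\in(0,1)$, a sampler for $\Theta$
>
> **Output:** a set $\hat{\mathcal A}$ with $c(\hat{\mathcal A})\le B$
>
> 1. Let $N=\lceil 4\cdot10^4\,d(d+1)/\delta\rceil$, and draw independent samples $\theta_1,\theta_1',\dots,\theta_N,\theta_N'$.
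> 2. Set $\hat\Sigma=\frac1{2N}\sum_r(\theta_r-\theta_r')(\theta_r-\theta_r')^\top$. Define $\hat G$ like $G$, with $\hat\Sigma$ in place of $\Sigma$.
> 3. Extend every feasible triple greedily by marginal $\hat G$-gain per unit cost, skipping sensors that do not fit.
> 4. Among these sets and the feasible sets of size at most two, return one that maximizes $\hat G$.

*Algorithm 1: Selection from prior samples.*

Let $\rho=3+2\sqrt2$, so that $\rho^2<34$.

**Theorem 1.** *For every log-concave prior, all linear sensors with independent standard Gaussian noise, and every plan $\pi$,*

$$\rho^{-1}\,\mathbb E\,G(\mathcal A_\pi)\ \le\ F(\pi)\ \le\ \rho\,\mathbb E\,G(\mathcal A_\pi).$$

**Corollary 2.** *Under the same assumptions:*

1. *The adaptivity gap is at most $\rho^2$.*
2. *With probability at least $1-\delta$, Algorithm 1 returns a set with $F(\hat{\mathcal A})\ge OPT/55$. It uses $O(d^2/\delta)$ samples and $O(n^5)$ determinant evaluations.*
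3. *For unit costs and $B=k\le n$, rule (1.1), with entropies evaluated to absolute error $\varepsilon$, gains at least $(1-1/e)\rho^{-2}OPT-2k\varepsilon$.*

The proof of Theorem 1 rests on three lemmas. The norm $\|\cdot\|$ on matrices is the Hilbert–Schmidt norm.

**Lemma 3** (from [6] for $M=I$, and [18]). *If $X$ is log-concave with mean zero and identity covariance, then $\operatorname{Var}(X^\top MX)\le8\|M\|^2$ for every symmetric $M$.*

*Proof.* By continuity we may assume that $M$ is invertible. Write $M=|M|^{1/2}O|M|^{1/2}$ with $O$ symmetric and orthogonal, and put $\xi=|M|^{1/2}X$. It suffices to show that every centered log-concave $\xi$, with covariance $S$, satisfies

$$\operatorname{Var}(\xi^\top O\xi)\le 8\|S\|^2. \tag{3.1}$$

Adding a small Gaussian, conditioning on a large ball and recentering changes the moments of order at most four arbitrarily little. So we may assume that the law $\mu$ of $\xi$ has density $e^{-V}$ on an open ball $D$, with $V$ convex and smooth up to the boundary.

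We use three published facts.

- *Moment map* [3, 13]. For such $\mu$ there is a smooth convex $\psi$ on $\mathbb R^d$ such that $\omega=e^{-\psi}dx$ is a probability measure and $\nabla\psi:\mathbb R^d\to D$ is a diffeomorphism pushing $\omega$ to $\mu$. The Hessian $H=\nabla^2\psi$ is bounded.
- *Brascamp–Lieb* [4]. $\operatorname{Var}_\omega u\le\int|\nabla u|_H^2\,d\omega$, where $|\nabla u|_H^2=\nabla u^\top H^{-1}\nabla u$.
- *Barthe–Klartag* [2]. If $\mu$ is log-concave and $q$ is a polynomial with $\int\nabla q\,d\mu=0$, then $\operatorname{Var}_\mu q\le\sum_i\|\partial_iq\|_{-1}^2$. Here $\|u\|_{-1}$ is the supremum of $\int u\varphi\,d\mu$ over locally Lipschitz $\varphi\in L^2(\mu)$ with $\int|\nabla\varphi|^2d\mu\le1$.

For $\varphi$ smooth on $\bar D$ and $w\in\mathbb R^d$, integration by parts gives

$$\int\langle w,z\rangle\varphi(z)\,d\mu(z)=\int\langle Hw,\nabla\varphi(\nabla\psi)\rangle\,d\omega .$$

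Taking $\varphi$ linear shows that $\int H\,d\omega=S$. Since smooth functions are dense in the Sobolev space of $D$, we also get $\|\langle w,\cdot\rangle\|_{-1}^2\le\int|Hw|^2d\omega$. Apply the third fact to $q(z)=z^\top Oz$. The rows of $O$ are orthonormal, so

$$\operatorname{Var}(\xi^\top O\xi)\le4\int\|H\|^2d\omega .$$

It remains to prove that $\int\|H\|^2d\omega\le2\|S\|^2$.

We write derivatives as subscripts, let $(\psi^{ij})=H^{-1}$, and sum over repeated indices. The change of variables formula reads $\log\det H=V(\nabla\psi)-\psi$. Define $Lu=\psi^{ij}u_{ij}-V_j(\nabla\psi)u_j$.

Differentiating the formula once gives $\partial_i(\psi^{ij}e^{-\psi})=-V_j(\nabla\psi)e^{-\psi}$. Hence $\int\chi\,Lu\,d\omega=-\int\psi^{ij}\chi_iu_j\,d\omega$ for compactly supported Lipschitz $\chi$. Differentiating it twice gives

$$LH=-H+H\,\nabla^2V(\nabla\psi)\,H+Q,\qquad Q_{kl}=\operatorname{tr}(H^{-1}H_kH^{-1}H_l).$$

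Put $u=\|H\|^2$ and $E=\psi^{ij}\operatorname{tr}(H_iH_j)$. At a given point, take an orthonormal basis in which $H$ is diagonal, with entries $\eta_i$. Then

$$\operatorname{tr}(HQ)=\sum_{i,j,k}\frac{\psi_{ijk}^2}{\eta_i\eta_j\eta_k}\,\eta_k^2\ \ge\ \sum_{i,j,k}\frac{\psi_{ijk}^2}{\eta_i\eta_j\eta_k}\,\eta_j\eta_k=E,$$

by the symmetry of $\psi_{ijk}$ and $\eta_j^2+\eta_k^2\ge2\eta_j\eta_k$. As $V$ is convex,

$$\tfrac12Lu=\operatorname{tr}(H\,LH)+E\ge-u+2E. \tag{3.2}$$

To integrate (3.2), let $\chi=\min\{1,(2-\psi/R)_+\}$. This function has compact support because $\psi\to\infty$ at infinity. The function $L\psi=d-\langle\nabla V(\nabla\psi),\nabla\psi\rangle$ is bounded, so

$$\int|\nabla\chi|_H^2\,d\omega\le R^{-2}\int_{\psi<2R}|\nabla\psi|_H^2\,d\omega=R^{-2}\int(2R-\psi)_+L\psi\,d\omega=O(1/R).$$

Multiply (3.2) by $\chi^2$, integrate, and use $|\nabla u|_H\le2\sqrt{uE}$ and the boundedness of $u$. This yields

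$$2\int\chi^2E\,d\omega\le\int u\,d\omega+O(R^{-1/2})\Big(\int\chi^2E\,d\omega\Big)^{1/2}.$$

Letting $R\to\infty$ gives $2\int E\,d\omega\le\int u\,d\omega$. Finally, the Brascamp–Lieb inequality for the entries of $H$ gives

$$\int u\,d\omega-\|S\|^2\le\int E\,d\omega\le\tfrac12\int u\,d\omega .$$

This proves (3.1). ∎

We use Lemma 3 in dual form. Let $\Theta$ be log-concave with mean $m$ and covariance $S$, and let $\varphi=\varphi(\Theta)$ be square integrable. Pairing with symmetric matrices and applying Cauchy–Schwarz gives

$$\big\|S^{-1/2}\operatorname{Cov}\big(\varphi,(\Theta-m)(\Theta-m)^\top\big)S^{-1/2}\big\|^2\le8\operatorname{Var}\varphi. \tag{3.3}$$

Our potential is Stein's loss between positive definite matrices,

$$\Phi(S,\Gamma)=\operatorname{tr}(\Gamma^{-1}S)-\log\det(\Gamma^{-1}S)-d\ \ge0 .$$

**Lemma 4.** *Let $\Theta$ have a log-concave density and covariance $S$. Let $\Gamma$ be positive definite, $\lambda>0$ and $a\neq0$. For $Y=\langle a,\Theta\rangle+Z$ with $Z$ an independent standard Gaussian, put*

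$$S'=\operatorname{Cov}(\Theta\mid Y),\quad\Gamma'=(\Gamma^{-1}+\lambda aa^\top)^{-1},\quad f=I(\Theta;Y),\quad g=\tfrac12\log(1+\lambda a^\top\Gamma a).$$

*Then $\mathbb E\,a^\top S'a\le2f$, and*

$$\mathbb E\,\Phi(S',\Gamma')-\Phi(S,\Gamma)\le2\Big[(\lambda+5)f-\lambda\frac{f^2}{g}-g\Big].$$

*Proof.* Reveal the reading gradually, through $X_t=t\langle a,\Theta\rangle+W_t$ for $0\le t\le1$, where $W$ is an independent Brownian motion. The posterior at time $t$ is the prior reweighted by $\exp(X_t\langle a,x\rangle-t\langle a,x\rangle^2/2)$. It has a log-concave density, and at $t=1$ it is the posterior given $Y=X_1$.

Let $m_t$ and $S_t$ be its mean and covariance, and put $v_t=a^\top S_ta$. Duncan's formula [7] states that

$$2f=\mathbb E\int_0^1v_t\,dt .$$

By the law of total variance, $\mathbb Ev_t$ is nonincreasing. This proves the first claim.

The filtering equations (see [9, 8]) give, for a Brownian motion $\tilde W$,

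$$dS_t=T_t\,d\tilde W_t-S_taa^\top S_t\,dt,\qquad T_t=\operatorname{Cov}_t\big(\langle a,\Theta\rangle,(\Theta-m_t)(\Theta-m_t)^\top\big).$$

By (3.3), $\|S_t^{-1/2}T_tS_t^{-1/2}\|^2\le8v_t$.

Put $\Gamma_t=(\Gamma^{-1}+\lambda t\,aa^\top)^{-1}$ and $\gamma_t=\lambda a^\top\Gamma_ta$. Then $\frac d{dt}\log\det\Gamma_t^{-1}=\gamma_t$ and $\int_0^1\gamma_t\,dt=2g$. By Itô's formula,

- the drift of $\operatorname{tr}(\Gamma_t^{-1}S_t)$ is $\lambda v_t-a^\top S_t\Gamma_t^{-1}S_ta$;
- the drift of $-\log\det S_t$ is $v_t+\frac12\|S_t^{-1/2}T_tS_t^{-1/2}\|^2\le5v_t$.

Cauchy–Schwarz gives $v_t^2\le(a^\top S_t\Gamma_t^{-1}S_ta)(a^\top\Gamma_ta)$. The drift of $\Phi(S_t,\Gamma_t)$ is therefore at most

$$(\lambda+5)v_t-\lambda v_t^2/\gamma_t-\gamma_t .$$

Stop the local martingale part along a localizing sequence. Since $\Phi\ge0$, Fatou's lemma gives

$$\mathbb E\,\Phi(S',\Gamma')+\lambda\,\mathbb E\int_0^1\frac{v_t^2}{\gamma_t}\,dt+2g\le\Phi(S,\Gamma)+2(\lambda+5)f .$$

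By Cauchy–Schwarz again, $\mathbb E\int_0^1v_t^2/\gamma_t\,dt\ge(2f)^2/(2g)$. ∎

**Lemma 5.** *Let $\pi$ be a plan, $\lambda>0$ and $\bar G=\mathbb E\,G_\lambda(\mathcal A_\pi)$. If $\bar G>0$, then*

$$\lambda\,F(\pi)^2/\bar G+\bar G\le(\lambda+5)F(\pi).$$

*Proof.* Along a run of $\pi$, follow $\Phi(S,\Gamma_{\mathcal A})$, where $S$ is the current posterior covariance and $\mathcal A$ is the set read so far. The potential starts at $\Phi(\Sigma,\Sigma)=0$ and stays nonnegative.

Apply Lemma 4 at each step, conditionally on the history. The quantity $f$ of the lemma is $f_t$. By (2.3), its quantity $g$ is the marginal gain $g_t$ of $G_\lambda$, so $\sum_tg_t=G_\lambda(\mathcal A_\pi)$. Summing over the at most $n$ steps and using (2.2),

$$\lambda\,\mathbb E\sum_t\frac{f_t^2}{g_t}+\bar G\le(\lambda+5)F(\pi).$$

Cauchy–Schwarz gives $\mathbb E\sum_tf_t^2/g_t\ge F(\pi)^2/\bar G$. ∎

*Proof of Theorem 1.* If $\mathbb E\,G(\mathcal A_\pi)=0$, the plan reads nothing and the claim is trivial. Otherwise put $r=F(\pi)/\mathbb E\,G(\mathcal A_\pi)$. Lemma 5 with $\lambda=1$ says that $r^2-6r+1\le0$. The roots of this polynomial are $\rho^{-1}$ and $\rho$. ∎

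*Proof of Corollary 2.* Theorem 1 gives $OPT\le\rho G^*$, and $F(\mathcal A)\ge G(\mathcal A)/\rho$ for every fixed set. This proves the first claim.

For the second, $(\theta_r-\theta_r')/\sqrt2$ is centered and log-concave with covariance $\Sigma$. Applying Lemma 3 to an orthonormal basis of the symmetric matrices gives

$$\mathbb E\,\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|^2\le4d(d+1)/N .$$

By Markov's inequality, with probability at least $1-\delta$,

$$0.99\,\Sigma\preceq\hat\Sigma\preceq1.01\,\Sigma. \tag{3.4}$$

The function $G$ is monotone in $\Sigma$, and $s\mapsto\log(1+sx)$ is concave and vanishes at zero. So (3.4) implies $0.99\,G\le\hat G\le1.01\,G$. Partial enumeration maximizes a nondecreasing submodular function under a budget within a factor $1-1/e$, using $O(n^5)$ evaluations [21]. Hence

$$F(\hat{\mathcal A})\ge\frac{0.99}{1.01}\cdot\frac{1-1/e}{\rho}\,G^*\ge\frac{0.99}{1.01}\cdot\frac{1-1/e}{\rho^2}\,OPT\ge\frac{OPT}{55}.$$

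For the third, let $\pi_t$ consist of the first $t$ steps of (1.1), and let $|\mathcal A|\le k$. Given the history, the unread $Y_j$ are conditionally independent given $\Theta$. The further information in $Y_{\mathcal A}$ is therefore at most $k$ times the largest gain of a single sensor. Thus

$$F(\pi_{t+1})-F(\pi_t)\ge\frac{F(\mathcal A)-F(\pi_t)}{k}-2\varepsilon .$$

The usual recursion gives $F(\pi_k)\ge(1-1/e)F(\mathcal A)-2k\varepsilon$. Now apply the first claim. ∎

Theorem 1 does not mention the budget. The bound $\rho^2$ on the gap therefore holds for any family of allowed sets, including matroid and routing constraints.

## 4 A sharper guarantee for informative sensors

The constants above are lost only when the information per sensor is small. Let $k$ be the largest cardinality of a feasible set. From now on $C$ denotes a universal constant, which may change between occurrences.

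**Theorem 6.** *Under the assumptions of Theorem 1, put $\Delta=k\log(2+OPT/k)$. Then*

$$\max_{c(\mathcal A)\le B}F(\mathcal A)\ge OPT-C\Delta ,$$

*and with probability at least $1-\delta$ the output of Algorithm 1 satisfies*

$$F(\hat{\mathcal A})\ge(1-1/e)\,OPT-C\Delta .$$

In particular, the adaptivity gap tends to 1 as $OPT/k\to\infty$.

*Proof of Theorem 6.* Take $\lambda=2+G^*/k$. For feasible $\mathcal A$, the matrix $\sum_{j\in\mathcal A}a_ja_j^\top$ has rank at most $k$, so $G_\lambda(\mathcal A)\le G^*+\frac k2\log\lambda$. Dropping the term $\bar G$ on the left of Lemma 5 gives $F(\pi)\le(1+5/\lambda)\,\mathbb E\,G_\lambda(\mathcal A_\pi)$. Hence

$$OPT\le\Big(1+\frac5\lambda\Big)\Big(G^*+\frac k2\log\lambda\Big)\le G^*+5k+2k\log\lambda\le G^*+C\Delta .$$

The last step uses $G^*\le\rho\,OPT$, which follows from Theorem 1.

The slicing theorem of Klartag and Lehec [14] states that a log-concave density on $\mathbb R^r$ with covariance $S$ is at most $C^r(\det S)^{-1/2}$. Its entropy is then at least $\frac12\log\det S-Cr$. The vector $Y_{\mathcal A}$ is log-concave, and $\frac12\log\det\operatorname{Cov}(Y_{\mathcal A})=G(\mathcal A)$. So $F(\mathcal A)\ge G(\mathcal A)-Ck$ for feasible $\mathcal A$, which proves the first claim.

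Under (3.4), the rank bound also gives $|\hat G-G|\le k/100$ on feasible sets. Thus $G(\hat{\mathcal A})\ge(1-1/e)G^*-k/50$, which proves the second. ∎

## 5 Non-Gaussian and binary sensors

We now let the readings be conditionally independent given $\Theta$, with positive likelihoods $\ell_j(y\mid\langle a_j,\Theta\rangle)$. Call a sensor *regular* if $s\mapsto\log\ell_j(y\mid s)$ is concave and 1-Lipschitz for every $y$. Posteriors remain log-concave, and $G$ is defined as before. We consider two families of regular sensors.

- **(a)** $Y_j=\langle a_j,\Theta\rangle+Z_j$, where $Z_j$ has the standard Laplace or logistic law.
- **(b)** $Y_j\in\{0,1\}$ and $\Pr(Y_j=1\mid\Theta)=\sigma(\langle a_j,\Theta\rangle+b_j)$, where $\sigma(u)=1/(1+e^{-u})$ and $\mathbb E(\langle a_j,\Theta\rangle+b_j)^2\le K^2$.

Family (b) describes pool-based active learning for Bayesian logistic regression.

**Theorem 7.** *For a log-concave prior and regular sensors, every plan satisfies $F(\pi)\le C\,\mathbb E\,G(\mathcal A_\pi)$. Every fixed set satisfies $F(\mathcal A)\ge G(\mathcal A)/C$ in case (a), and $F(\mathcal A)\ge e^{-8K}G(\mathcal A)/C$ in case (b).*

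*Consequently, the adaptivity gap is at most $C$ in case (a) and at most $Ce^{8K}$ in case (b). With probability at least $1-\delta$, Algorithm 1 approximates $OPT$ within factors of the same form.*

We need one more lemma. It shows that a regular reading has little effect when it follows a Gaussian reading of the same signal.

**Lemma 8.** *Let the density of $\Theta$ be $e^{-\langle a,x\rangle^2/2}$ times a log-concave function. Let $S$ be its covariance and $v=a^\top Sa$. Let $Y$ be a regular reading of $\langle a,\Theta\rangle$, and let $S'=\operatorname{Cov}(\Theta\mid Y)$. Then $I(\Theta;Y)\le v$, and for every positive definite $\Gamma$,*

$$\mathbb E\,\Phi(S',\Gamma)\le\Phi(S,\Gamma)+Cv .$$

*Proof.* The log-likelihood ratio between signals $s$ and $s'$ is bounded by $|s-s'|$. By Hoeffding's lemma, the relative entropy between the two laws of $Y$ is at most $(s-s')^2/2$. By convexity, $I(\Theta;Y)$ is at most the average of this bound over two independent copies of the signal, which is $v$.

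Fix $y$ and put $\varphi(x)=\log\ell(y\mid\langle a,x\rangle)$. For $0\le r\le1$, reweight the density by $e^{r\varphi}$. The result is log-concave. Let $m_r$ and $S_r$ be its mean and covariance, and let $v_r=a^\top S_ra$.

Under the reweighted law, the signal has density $e^{-s^2/2}$ times a log-concave function, so $v_r\le1$ by [4]. The Lipschitz property gives $\operatorname{Var}_r\varphi\le v_r$. We have

$$\dot m_r=\operatorname{Cov}_r(\varphi,\Theta),\qquad\dot S_r=\operatorname{Cov}_r\big(\varphi,(\Theta-m_r)(\Theta-m_r)^\top\big).$$

So Cauchy–Schwarz and (3.3) give

$$|S_r^{-1/2}\dot m_r|^2\le v_r,\qquad\|S_r^{-1/2}\dot S_rS_r^{-1/2}\|^2\le8v_r .$$

Since $v_r\le1$, the second bound implies $e^{-\sqrt8}S\preceq S_r\preceq e^{\sqrt8}S$, and hence $v_r\le Cv$. Put $P=S^{-1/2}S_1S^{-1/2}$. Integrating both bounds over $r$ yields

$$|S^{-1/2}(m_1-m_0)|^2\le Cv,\qquad\|P-I\|^2\le Cv .$$

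The spectrum of $P$ lies in $[e^{-\sqrt8},e^{\sqrt8}]$, so $-\log\det P\le\operatorname{tr}(I-P)+C\|P-I\|^2$.

Now average over $y$, noting that $S_1=S'$. The law of total covariance gives $\mathbb ES'\preceq S$ and

$$\mathbb E\operatorname{tr}(I-P)=\mathbb E|S^{-1/2}(m_1-m_0)|^2\le Cv .$$

Thus the trace term of $\Phi$ does not increase in expectation, and the determinant term increases by at most $Cv$. ∎

*Proof of Theorem 7.* Given a plan $\pi$, form an augmented experiment. Whenever $\pi$ selects $j$, first reveal $\langle a_j,\Theta\rangle$ plus fresh standard Gaussian noise, and then reveal $Y_j$. The plan ignores the extra readings.

Let $\tilde f_t$ be the information in the $t$-th Gaussian reading under the augmented posterior. Put $\tilde F=\mathbb E\sum_t\tilde f_t$ and $\bar G=\mathbb E\,G(\mathcal A_\pi)$. We may assume that $\bar G>0$.

After each Gaussian reading, the posterior has the form required by Lemma 8. By the first claim of Lemma 4, the expected variance of the signal is then at most $2\tilde f_t$. In expectation, the regular reading therefore adds at most $2\tilde f_t$ to the information and at most $C\tilde f_t$ to the potential. Summing as in Lemma 5, with $\lambda=1$, gives $\tilde F^2/\bar G+\bar G\le C\tilde F$. Hence

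$$\bar G/C\le\tilde F\le C\bar G,\qquad F(\pi)\le3\tilde F\le C\bar G .$$

This is the upper bound.

For the lower bounds, let $v_t$ be the variance of the $t$-th signal given the *original* history. That history determines which sensor is read. By (2.2), Jensen's inequality and the law of total variance, the conditional expectation of $\tilde f_t$ given that history is at most $\frac12\log(1+v_t)$. Therefore every plan satisfies

$$\mathbb E\sum_t\log(1+v_t)\ge\bar G/C. \tag{5.1}$$

We also use the fact that a log-concave density on $\mathbb R$ with variance $v$ is at most $v^{-1/2}$ [19].

In case (a), the signal thus has entropy at least $\frac12\log v_t$, and $h(Z_j)\le2$. The entropy power inequality gives

$$f_t\ge\tfrac12\log(1+e^{-4}v_t)\ge\tfrac12e^{-4}\log(1+v_t).$$

Apply (5.1) to the plan that reads $\mathcal A$.

In case (b), let $\pi$ go through $\mathcal A$ in a fixed order. It reads $j$ only if the current posterior second moment of $u=\langle a_j,\Theta\rangle+b_j$ is at most $2K^2$. By Markov's inequality, each $j\in\mathcal A$ is read with probability at least $1/2$. By submodularity, $G(\mathcal A_\pi)$ is at least the sum over $j\in\mathcal A_\pi$ of the marginal gain of $j$ over its predecessors in $\mathcal A$. So $\bar G\ge G(\mathcal A)/2$.

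When $j$ is read, let $u$ and $u'$ be independent posterior copies of its logit. Each exceeds $4K$ in absolute value with probability at most $1/8$. The density bound gives $\Pr(|u-u'|\le\sqrt{v_t}/4)\le1/2$. So with probability at least $1/4$, both lie in $[-4K,4K]$ and differ by more than $\sqrt{v_t}/4$. On that interval $\sigma'\ge e^{-4K}/4$. Pinsker's inequality now gives

$$f_t\ge2\operatorname{Var}\sigma(u)=\mathbb E\big(\sigma(u)-\sigma(u')\big)^2\ge e^{-8K}v_t/1024 .$$

Together with (5.1), this yields $F(\mathcal A)\ge F(\pi)\ge e^{-8K}G(\mathcal A)/C$.

The statements about the gap and Algorithm 1 follow as in Corollary 2. ∎

## 6 Conclusions

For a log-concave prior and linear sensors with Gaussian noise, the prior covariance and the sets a plan selects determine the information it gains, up to a universal constant. Budgeted greedy selection on that covariance is therefore a constant-factor approximation to the best sequential plan, and it requires no entropy estimates. The approximation guarantee extends to the non-Gaussian and binary sensors of Section 5. Our results do not cover discrete hidden variables, and the example in Section 2 shows that even one such variable can make the gap large. We do not know the optimal constants, or the correct dependence on $K$ for logistic sensors.

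## References

[1] A. Asadpour and H. Nazerzadeh, *Maximizing stochastic monotone submodular functions*, Management Science **62** (2016).

[2] F. Barthe and B. Klartag, *Spectral gaps, symmetries and log-concave perturbations*, Bull. Hellenic Math. Soc. **64** (2020).

[3] R. Berman and B. Berndtsson, *Real Monge–Ampère equations and Kähler–Ricci solitons on toric log Fano varieties*, Ann. Fac. Sci. Toulouse Math. **22** (2013).

[4] H. Brascamp and E. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems*, J. Funct. Anal. **22** (1976).

[5] Yuxin Chen, S. H. Hassani, A. Karbasi, and A. Krause, *Sequential information maximization: When is greedy near-optimal?*, Proc. of COLT, 2015.

[6] Yuansi Chen and B. Klartag, *Digesting the proof of the sharp thin-shell inequality*, preprint, 2026 (cited from memory).

[7] T. Duncan, *On the calculation of mutual information*, SIAM J. Appl. Math. **19** (1970).

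[8] A. El Alaoui and A. Montanari, *An information-theoretic view of stochastic localization*, IEEE Trans. Inform. Theory **68** (2022).

[9] R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal. **23** (2013).

[10] D. Golovin and A. Krause, *Adaptive submodularity: Theory and applications in active learning and stochastic optimization*, JAIR **42** (2011).

[11] N. Hamidi and M. Bayati, *The elliptical potential lemma for general distributions with an application to linear Thompson sampling*, Operations Research **71** (2023).

[12] S. Khuller, A. Moss, and J. Naor, *The budgeted maximum coverage problem*, Inform. Process. Lett. **70** (1999).

[13] B. Klartag, *Logarithmically-concave moment measures I*, Geometric Aspects of Functional Analysis, Lecture Notes in Math. **2116**, 2014.

[14] B. Klartag and J. Lehec, *Affirmative resolution of Bourgain's slicing problem using Guan's bound*, Geom. Funct. Anal. **35** (2025).

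[15] A. Krause and C. Guestrin, *A note on the budgeted maximization of submodular functions*, Technical Report CMU-CALD-05-103, 2005.

[16] A. Krause and C. Guestrin, *Nonmyopic active learning of Gaussian processes: An exploration-exploitation approach*, Proc. of ICML, 2007.

[17] A. Krause and C. Guestrin, *Optimal value of information in graphical models*, JAIR **35** (2009).

[18] B. Letwin, *The KLS constant is $O(\log^{1/4}n)$*, preprint, 2026 (cited from memory).

[19] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms **30** (2007).

[20] G. Nemhauser, L. Wolsey, and M. Fisher, *An analysis of approximations for maximizing submodular set functions*, Mathematical Programming **14** (1978).

[21] M. Sviridenko, *A note on maximizing a submodular set function subject to a knapsack constraint*, Operations Research Letters **32** (2004).
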